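# Properly Efficient Solutions of Vector Quasi-Variational Inequality Problems Over Product Sets with Pseudomonotone Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Schaible and Yao proved that a coercive vector quasi-variational inequality problem over a product set (in short, VQVIP) has a weak solution if its operator is relatively maximal pseudomonotone. We keep their topological vector spaces and their assumptions on the constraints, and treat finitely many operators, or criteria, at once. Suppose that each criterion is relatively pseudomonotone and hemicontinuous (or only maximal along line segments), and that a common coercivity condition holds. We show that there is a properly efficient solution, that is, one with a nonzero multiplier for every criterion. Moreover, such solutions are dense in a compact connected set which meets the solution set of each single criterion. No monotonicity of weighted sums is required, and the weights cannot be prescribed. For one criterion our theorem contains that of Ansari, Schaible and Yao. We also treat infinitely many criteria in finite dimensions, and finitely many scalar multivalued criteria with weak* compact convex values.

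**Key words:** Connectedness, properly efficient solutions, relatively pseudomonotone maps, strong vector variational inequalities, systems of vector quasi-variational inequalities.

## 1. Introduction and Model Formulation

Vector variational inequalities go back to Giannessi [7]. A weak solution admits no feasible direction that improves all criteria strictly. An efficient, or strong, solution admits none that improves one criterion and worsens no other. Ansari, Schaible and Yao [1, Theorem 3.1] obtained weak solutions of quasi-variational problems over product sets, in arbitrary topological vector spaces and without continuity of the operator. However, a solution for any one criterion is already a weak solution, whatever the other criteria are.

Chen and Hou [5] raised the existence problem for strong solutions. Fang and Huang [6] gave two answers, which were extended in [4]. One assumes that the sets $\{x:\langle f(x),y-x\rangle\in -C\setminus\{0\}\}$ are open. The other assumes that $\langle f(x),y-x\rangle\notin -C\setminus\{0\}$ implies $\langle f(y),y-x\rangle\in C$. Both assumptions fail on a square if $C=\mathbb R^2_+$ and every $f(x)$ is the identity matrix.

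A second approach fixes weights and solves a scalar problem. It works for monotone criteria, where it also yields connectedness results [8, 10, 14], and when a scalarized operator is assumed to be pseudomonotone [11]. But pseudomonotonicity is not preserved by sums.

In this paper we obtain properly efficient solutions from the pseudomonotonicity of the separate criteria. Example 3.1 shows that fixing the weights cannot give this result. We use instead a covering argument, which records the sets of criteria that can be improved together at each point. Our constraint maps are those of [1]. The results of [2], on scalar quasimonotone problems over product sets with other constraint maps, go in an independent direction.

Let $I=\{1,\dots,m\}$. For $i\in I$, let $K_i$ be a nonempty convex subset of a real topological vector space $X_i$, not necessarily Hausdorff, and let $A_i:K\to2^{K_i}$, where

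$$X=\prod_{i\in I}X_i,\qquad K=\prod_{i\in I}K_i.$$

Put $A(x)=\prod_{i\in I}A_i(x)$ and $\mathcal F=\{x\in K:x\in A(x)\}$.

Let $N$ be a nonempty index set. For $j\in N$, let $Y^j$ be a real topological vector space and $C^j\ne Y^j$ a closed convex cone with nonempty interior and dual cone $(C^j)^*$. For $a\in Y^j$ we write $a\prec0$ if $a\in-\operatorname{int}C^j$. The $j$th *criterion* is a family $f^j=\{f_i^j\}_{i\in I}$ of maps $f_i^j:K\to L(X_i,Y^j)$, where $L$ denotes the continuous linear maps. We write

$$\langle f^j(x),v\rangle=\sum_{i\in I}\langle f_i^j(x),v_i\rangle .$$

A criterion is *scalar* if $Y^j=\mathbb R$ and $C^j=\mathbb R_+$. The problem studied in [1] is

$$(\mathrm{VQVIP})_j\quad\text{find }\bar x\in\mathcal F\text{ such that no }y\in A(\bar x)\text{ satisfies }\langle f^j(\bar x),y-\bar x\rangle\prec0 .$$

Its solution set is denoted by $K_s^j$. We call $\bar x\in\mathcal F$ an *efficient solution* of (VQVIP) if no $y\in A(\bar x)$ satisfies

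$$\langle f^j(\bar x),y-\bar x\rangle\in-C^j\ \text{ for all }j,\qquad \langle f^j(\bar x),y-\bar x\rangle\prec0\ \text{ for some }j. \tag{1}$$

A *multiplier* at $\bar x\in\mathcal F$ is a family of functionals $\xi^j\in(C^j)^*$, all but finitely many zero, such that

$$\sum_{j\in N}\xi^j\langle f^j(\bar x),y-\bar x\rangle\ge0,\qquad\forall y\in A(\bar x). \tag{2}$$

We call $\bar x$ a *properly efficient solution* (in short, *proper solution*) if for every $j\in N$ there is a multiplier at $\bar x$ with $\xi^j\neq0$. The set of proper solutions is denoted by $K_p$.

For the associated *system* of vector quasi-variational inequalities (in short, SVQVIP), condition (2) is replaced by

$$\sum_{j\in N}\xi^j\langle f_i^j(\bar x),y_i-\bar x_i\rangle\ge0,\qquad\forall y_i\in A_i(\bar x),\ i\in I. \tag{3}$$

## 2. Preliminaries and Basic Results

A subset of $K$ is *compactly open* (*compactly closed*) if its trace on every compact subset of $K$ is relatively open (closed). As in [1], we assume throughout that each $A_i$ has nonempty convex values, that each set $A_i^{-1}(y_i)=\{x:y_i\in A_i(x)\}$ is compactly open, and that $\mathcal F$ is compactly closed. Then each $A^{-1}(y)$ is compactly open too.

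**LEMMA 2.1.** *Conditions (2) and (3) are equivalent, and every proper solution is efficient. If $N$ is finite, every proper solution has one multiplier with $\xi^j\ne0$ for all $j\in N$.*

*Proof.* To get (3) from (2), let $y$ differ from $\bar x$ in one block only. To get (2) from (3), sum over $i$.

A nonzero element of $(C^j)^*$ is strictly positive on $\operatorname{int}C^j$. Hence (1), with strict relation at $j$, contradicts (2) when $\xi^j\ne0$. For finite $N$, choose for each $j$ a multiplier with $\xi^j\neq 0$ and add them. By the same positivity, no component of the sum vanishes. □

**DEFINITION 2.1.** A criterion $f$ is called

(i) *relatively pseudomonotone* if, for all $x,y\in K$, $\langle f(y),y-x\rangle\prec0$ implies $\langle f(x),y-x\rangle\prec0$;

(ii) *relatively maximal pseudomonotone* if (i) holds and, whenever $x,y\in K$ and $\langle f(x),y-x\rangle\prec0$, there are $t_i\in(0,1]$ such that $z=(x_i+t_i(y_i-x_i))_{i\in I}$ satisfies $\langle f(z),z-x\rangle\prec0$;

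(iii) *radially maximal pseudomonotone* if (ii) holds with $t_1=\dots=t_m$;

(iv) *hemicontinuous* if $t\mapsto\langle f(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in K$.

Notions (i), (ii) and (iv) are those of [1], the first two in contrapositive form. Clearly (i) and (iv) together imply (iii). For $m=1$, (ii) and (iii) coincide.

The next condition is a form of transfer continuity in the sense of Tian [16].

**DEFINITION 2.2.** The criteria have the *transfer property* if the following holds. Whenever $J\subseteq N$ is finite, $x\in\mathcal F$, $y\in A(x)$ and $\langle f^j(x),y-x\rangle\prec0$ for all $j\in J$, there are $z\in A(x)$ and a compactly open set $V\ni x$ such that

$$\langle f^j(x'),z-x'\rangle\prec0,\qquad\forall x'\in V,\ j\in J.$$

**PROPOSITION 2.1.** *The transfer property holds in each of the following cases:*

(a) *every criterion is radially maximal pseudomonotone;*

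(b) *there is only one criterion, and it is relatively maximal pseudomonotone.*

*Proof.* Let $J,x,y$ be as in Definition 2.2. It suffices to find $z\in A(x)$ with $\langle f^j(z),z-x\rangle\prec0$ for all $j\in J$. Indeed,

$$V=\{x'\in K:\langle f^j(z),z-x'\rangle\prec0\text{ for all }j\in J\}$$

is then an open neighbourhood of $x$, and it has the required property by relative pseudomonotonicity.

In case (b), take $z$ from Definition 2.1(ii). It lies in $A(x)$, which is a product of convex sets and contains $x$ and $y$.

In case (a), put $z(t)=x+t(y-x)\in A(x)$. For each $j\in J$ there is $\delta_j\in(0,1]$ with $\langle f^j(z(\delta_j)),y-x\rangle\prec0$. For $0<t<\delta_j$, relative pseudomonotonicity at the points $z(t)$ and $z(\delta_j)$ gives $\langle f^j(z(t)),y-x\rangle\prec0$. So $z=z(t)$ works for all small $t>0$. □

We now prepare the covering argument. Let $D\subseteq K$ be compact. In the next two lemmas, topological notions refer to $D$. Since $D$ is compact and regular, every open set containing a closed set contains a closed neighbourhood of it.

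Suppose that for each $x\in D$ we have a family $\Sigma(x)$ of finite subsets of $N$ such that

$$\emptyset\in\Sigma(x),\qquad J'\subseteq J\in\Sigma(x)\Rightarrow J'\in\Sigma(x),\qquad \{x:J\in\Sigma(x)\}\text{ is open for each }J. \tag{4}$$

**DEFINITION 2.3.** An index $j$ is an *apex* of $\Sigma(x)$ if $J\cup\{j\}\in\Sigma(x)$ for all $J\in\Sigma(x)$. A *labelling* is a family $B=(B_j)_{j\in N}$ of closed subsets of $D$, all but finitely many empty, such that

$$B[x]:=\{j:x\in B_j\}\in\Sigma(x),\qquad\forall x\in D.$$

It *covers* a set $Z$ if $Z\subseteq\bigcup_jB_j$.

Note that $B[x']\subseteq B[x]$ for all $x'$ near $x$.

**LEMMA 2.2.** *For every labelling $B$ there is a labelling $B'$ with $B_j\subseteq\operatorname{int}B'_j$ for all $j$.*

*Proof.* Fix $j$ with $B_j\ne\emptyset$. The set $G=\{x:B[x]\cup\{j\}\in\Sigma(x)\}$ contains $B_j$. It is open by (4) and the preceding note. Replacing $B_j$ by a closed neighbourhood contained in $G$ gives another labelling. Repeat this for the finitely many other nonempty members. □

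The second half of the next proof adapts an argument of Uspenskij [17] (see also [9]), with coverings of the kind used by Ostrand [15].

**LEMMA 2.3.** *Suppose that $N$ is finite or that $D$ is homeomorphic to a subset of some $\mathbb R^n$. Let $B$ be a labelling, and let $R\subseteq D$ be a closed set such that $\Sigma(x)$ has an apex for every $x\in R$. Then some labelling covers $R\cup\bigcup_jB_j$.*

*Proof.* First let $N$ be finite. List the distinct values $\Sigma_1,\dots,\Sigma_r$ of $\Sigma$ on $R$ in order of nondecreasing cardinality. Put $R_0=\emptyset$ and

$$R_a=\{x\in R:\Sigma(x)\in\{\Sigma_1,\dots,\Sigma_a\}\}.$$

By (4), $\Sigma(x')\supseteq\Sigma(x)$ for $x'$ near $x$, so each $R_a$ is closed.

Suppose that $B$ has been enlarged to cover $R_{a-1}$. By Lemma 2.2 we may assume that $R_{a-1}\subseteq\bigcup_j\operatorname{int}B_j$. Then $\Sigma$ equals $\Sigma_a$ on the closed set $E=R_a\setminus\bigcup_j\operatorname{int}B_j$. Choose an apex $j$ of $\Sigma_a$ and replace $B_j$ by $B_j\cup E$. The result is a labelling which covers $R_a$. After $r$ steps we have covered $R$.

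Now let $D\subseteq\mathbb R^n$ with $n\ge1$. For $l=0,\dots,n+1$ and $x\in R$ we construct finite families $L_l(x)\subseteq\Sigma(x)$ such that $L_l(x')\subseteq L_l(x)$ for $x'\in R$ near $x$. Let $L_0(x)$ consist of all subsets of $B[x]$. Given $L_l$, the sets

$$G_{l,j}=\{x\in R:J\cup\{j\}\in\Sigma(x)\text{ for all }J\in L_l(x)\},\qquad j\in N,$$

are open in $R$. They cover $R$ because apexes exist. Choose closed sets $H_{l,j}\subseteq G_{l,j}$, all but finitely many empty, whose interiors relative to $R$ cover $R$. Then

$$L_{l+1}(x)=L_l(x)\cup\{J\cup\{j\}:J\in L_l(x),\ x\in H_{l,j}\}$$

again has the required properties.

For $\delta>0$ and $l=0,\dots,n$, let $\mathcal E_l$ consist of the cubes $\prod_{s=1}^n[\delta q_s,\delta(q_s+n)]$ with integers $q_s\equiv l\pmod{n+1}$. The cubes of one family are pairwise disjoint. Each coordinate of a point falls into a gap for at most one $l$, so the $n+1$ families together cover $\mathbb R^n$.

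Take $\delta$ small. By the Lebesgue number lemma, each of the finitely many nonempty sets $E\cap R$, $E\in\mathcal E_l$, lies in some $H_{l,j}$. Choose one such $j$ and add $E\cap R$ to $B_j$. For each $l$, a point $x\in R$ receives at most one new label $j$, and then $x\in H_{l,j}$. Its new set of labels therefore belongs to $L_{n+1}(x)\subseteq\Sigma(x)$. Labels outside $R$ are unchanged. □

The following theorem takes the place of the fixed point theorem used in [1]. Step 1 of its proof ends with Browder's partition of unity argument [3]. Step 2 follows Kinoshita's idea of a minimal essential set [12].

**THEOREM 2.1.** *For each $j\in N$, let $Q_j:\mathcal F\to2^K$ have convex, possibly empty, values with $x\notin Q_j(x)$. For finite $J\subseteq N$ put*

$$M_J(x)=\begin{cases}A(x)\cap\bigcap_{j\in J}Q_j(x),&x\in\mathcal F,\\ A(x),&x\in K\setminus\mathcal F.\end{cases}$$

*Assume that*

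(i) *if $x\in\mathcal F$ and $M_J(x)\ne\emptyset$, there are $z\in A(x)$ and a compactly open $V\ni x$ with $z\in Q_j(x')$ for all $x'\in V\cap\mathcal F$ and $j\in J$;*

(ii) *there are a compact set $D$, closed in $K$, and $\tilde y\in D$ with $\tilde y\in M_J(x)$ for all $x\in K\setminus D$ and all finite $J$;*

(iii) *$N$ is finite, or $D$ is homeomorphic to a subset of some $\mathbb R^n$.*

*Then there is a nonempty compact connected set $\Gamma\subseteq D\cap\mathcal F$ such that*

(a) *for each $j\in N$, some $x\in\Gamma$ satisfies $M_{\{j\}}(x)=\emptyset$;*

(b) *the points $x\in\Gamma$ with the following property are dense in $\Gamma$:*

$$\text{for each }j\in N\text{ there is a finite }J\text{ with }M_J(x)\neq\emptyset\text{ and }M_{J\cup\{j\}}(x)=\emptyset. \tag{5}$$

*Proof.* If $x\in K$ and $M_J(x)\ne\emptyset$, then there are a point $z$ and a compactly open $V\ni x$ with

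$$z\in M_J(x'),\qquad\forall x'\in V. \tag{6}$$

For $x\in\mathcal F$, intersect the set given by (i) with $A^{-1}(z)$. For $x\notin\mathcal F$, take any $z\in A(x)$ and $V=A^{-1}(z)\setminus\mathcal F$. Consequently

$$\Sigma(x)=\{J:M_J(x)\ne\emptyset\},\qquad x\in D,$$

satisfies (4).

*Step 1: no labelling covers $D$.* Suppose that $B$ does. At each $x\in D$, apply (6) with $J=B[x]$, and remove from $V$ the closed set $\bigcup_{j\notin J}B_j$. By compactness we obtain compactly open sets $V_1,\dots,V_s$ covering $D$, points $z^1,\dots,z^s$ and finite sets $J_1,\dots,J_s$ such that

$$z^a\in M_{J_a}(x)\quad(x\in V_a),\qquad B[x]\subseteq J_a\quad(x\in V_a\cap D).$$

Put $z^0=\tilde y$. Let $\Delta\subseteq\mathbb R^{s+1}$ be the standard simplex, and define $\pi:\Delta\to K$ by $\pi(t)=\sum_{a=0}^st_az^a$. The closed set $E=\pi^{-1}(D)$ is nonempty, and it is the union of the closed sets $E_j=\pi^{-1}(B_j)$. For $t\in\Delta$ let

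$$J(t)=\{j:E_j\neq\emptyset,\ \operatorname{dist}(t,E_j)=\operatorname{dist}(t,E)\}.$$

This set is finite and nonempty, and it equals $B[\pi(t)]$ for $t\in E$. Also $J(t')\subseteq J(t)$ for $t'$ near $t$. Since $\pi(\Delta)$ is compact, the sets

$$O_0=\Delta\setminus E,\qquad O_a=\{t:\pi(t)\in V_a,\ J(t)\subseteq J_a\}\quad(1\le a\le s)$$

form an open cover of $\Delta$. For $t\in O_a$ we have $z^a\in M_{J(t)}(\pi(t))$; when $a=0$ this is (ii).

Let $\beta=(\beta_0,\dots,\beta_s):\Delta\to\Delta$ be a continuous partition of unity subordinate to this cover. Brouwer's theorem gives $t$ with $\beta(t)=t$. By convexity, the point $x=\pi(t)=\sum_a\beta_a(t)z^a$ belongs to $M_{J(t)}(x)$. Hence $x\in\mathcal F$ and $x\in Q_j(x)$ for $j\in J(t)$, a contradiction.

*Step 2: construction of $\Gamma$.* Call a closed subset of $D$ *essential* if no labelling covers it. The intersection of a chain of essential sets is essential. Otherwise, by Lemma 2.2, some labelling would cover a neighbourhood of the intersection, and hence by compactness a member of the chain. By Step 1 and Zorn's lemma there is a minimal essential set $\Gamma$. It is compact, and it is nonempty because the empty labelling covers $\emptyset$.

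Suppose that $\Gamma$ is the union of disjoint nonempty closed sets $Z'$ and $Z''$. By minimality they are covered by labellings $B'$ and $B''$. The sets $(B'_j\cap Z')\cup(B''_j\cap Z'')$ then form a labelling which covers $\Gamma$. This is impossible, so $\Gamma$ is connected.

If (a) failed for some $j$, then $B_j=\Gamma$ and $B_l=\emptyset$ $(l\ne j)$ would be a labelling covering $\Gamma$. So (a) holds.

*Step 3: density.* Property (5) says that $\Sigma(x)$ has no apex. Let $P$ be the set of such points in $\Gamma$, and suppose that $\overline P\ne\Gamma$. By minimality and Lemma 2.2, there is a labelling $B$ with $\overline P\subseteq\bigcup_j\operatorname{int}B_j$. Lemma 2.3, applied to $R=\Gamma\setminus\bigcup_j\operatorname{int}B_j$, gives a labelling which covers $\Gamma$. This contradiction proves (b).

Finally, (5) fails outside $\mathcal F$, and $D\cap\mathcal F$ is closed in $D$. Thus $\Gamma=\overline P\subseteq\mathcal F$. □

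## 3. Existence of Proper Solutions of (VQVIP) and (SVQVIP)

The assumptions on $A$ and $\mathcal F$ made at the beginning of Section 2 remain in force.

**THEOREM 3.1.** *Assume that*

(i) *the criteria have the transfer property, as is the case if each of them is relatively pseudomonotone and hemicontinuous, or only radially maximal pseudomonotone;*

(ii) *there are a compact set $D$, closed in $K$, and $\tilde y\in D$ such that $\tilde y\in A(x)$ for all $x\in K\setminus D$, and $\langle f^j(x),\tilde y-x\rangle\prec0$ for all $x\in\mathcal F\setminus D$ and $j\in N$;*

(iii) *$N$ is finite, or $D$ is homeomorphic to a subset of some $\mathbb R^n$.*

*Then there is a nonempty compact connected set $\Gamma\subseteq D\cap\mathcal F$ such that $K_p\cap\Gamma$ is dense in $\Gamma$ and*

$$\Gamma\cap K_s^j\ne\emptyset,\qquad\forall j\in N.$$

*In particular (VQVIP) has a proper, hence efficient, solution, which is also a proper solution of (SVQVIP).*

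*Proof.* Put $Q_j(x)=\{y\in K:\langle f^j(x),y-x\rangle\prec0\}$. This set is convex, and it does not contain $x$ because $C^j\ne Y^j$. So Theorem 2.1 applies, and its conclusion (a) says that $\Gamma$ meets every $K_s^j$. It remains to show that a point $x\in\mathcal F$ satisfying (5) is a proper solution.

Fix $j\in N$, take $J$ from (5), and put $J'=J\cup\{j\}$. The convex set

$$W=\{(\langle f^l(x),y-x\rangle)_{l\in J'}:y\in A(x)\}$$

is disjoint from the nonempty open convex cone $\prod_{l\in J'}(-\operatorname{int}C^l)$. By the separation theorem, which holds for an open convex set in any topological vector space, there is a nonzero continuous linear functional $(\xi^l)_{l\in J'}$ that is nonnegative on $W$ and nonpositive on this cone. Hence $\xi^l\in(C^l)^*$. Setting $\xi^l=0$ for $l\notin J'$, we obtain a multiplier at $x$.

Suppose that $\xi^j=0$. Then $\xi^l\ne0$ for some $l\in J$, and any $y\in M_J(x)$ makes the sum in (2) negative. This is impossible, so $\xi^j\ne0$. Thus $x\in K_p$. The last assertion follows from Lemma 2.1. □

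**REMARK 3.1.** By Proposition 2.1(b), the case of one criterion contains [1, Theorem 3.1]. The coercivity condition there has to be read as including $\tilde y\in A(x)$ for all $x\notin D$. Otherwise it would hold vacuously for $K=[0,\infty)$, $A(x)=(x+1,\infty)$ and $D=\{0\}$, where $\mathcal F=\emptyset$.

**REMARK 3.2.** In Theorem 3.1, suppose that $X$ is Hausdorff and $\bigcap_jK_s^j=\emptyset$. Then the connected set $\Gamma$ has more than one point, so there are infinitely many proper solutions.

For a single vector operator we obtain strong solutions.

**COROLLARY 3.1.** *Let $f$ be one criterion, with space $Y$ and cone $C$, satisfying condition (ii) of Theorem 3.1. Let $\eta^1,\dots,\eta^k\in C^*\setminus\{0\}$ have a sum which is positive on $C\setminus\{0\}$. If every $\eta^j\circ f$ is relatively pseudomonotone and hemicontinuous, then there is $\bar x\in A(\bar x)$ with*

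$$\sum_{i\in I}\langle f_i(\bar x),y_i-\bar x_i\rangle\notin-C\setminus\{0\},\qquad\forall y\in A(\bar x).$$

*In particular this holds if $Y=\mathbb R^k$, $C=\mathbb R^k_+$, and the $k$ components of $f$ are relatively pseudomonotone and hemicontinuous.*

*Proof.* The scalar criteria $\eta^j\circ f$ satisfy the assumptions of Theorem 3.1. By Lemma 2.1 there are $\bar x\in\mathcal F$ and numbers $\xi^j>0$ such that $\eta=\sum_j\xi^j\eta^j$ is nonnegative at every $\langle f(\bar x),y-\bar x\rangle$ with $y\in A(\bar x)$. But $\eta$ is negative on $-C\setminus\{0\}$. □

For systems, the monotonicity assumption can also be made block by block. We write $x=(x_i,x_{-i})$.

**COROLLARY 3.2.** *Let $K$ be compact, and let the finite set $N$ be partitioned into sets $N_i$, $i\in I$. For $j\in N_i$, let $g^j:K\to L(X_i,Y^j)$ satisfy the following conditions:*

(i) *for every $x_{-i}$, the map $g^j(\cdot,x_{-i})$ is pseudomonotone and hemicontinuous on $K_i$, in the sense of Definition 2.1 with one block;*

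(ii) *for every $z_i\in K_i$, the map $x\mapsto\langle g^j(z_i,x_{-i}),z_i-x_i\rangle$ is continuous on $K$.*

*Then there are $\bar x\in A(\bar x)$ and $\xi^j\in(C^j)^*\setminus\{0\}$, $j\in N$, such that*

$$\sum_{j\in N_i}\xi^j\langle g^j(\bar x),y_i-\bar x_i\rangle\ge0,\qquad\forall y_i\in A_i(\bar x),\ i\in I.$$

*Proof.* For $j\in N_i$, put $f_i^j=g^j$ and $f_l^j=0$ for $l\ne i$. Let $J,x,y$ be as in Definition 2.2, and take $z=x+t(y-x)$ with small $t>0$. The set of all $x'\in K$ with

$$\langle g^j(z_i,x'_{-i}),z_i-x'_i\rangle\prec0,\qquad\forall j\in J\cap N_i,\ i\in I,$$

contains $x$ by hemicontinuity and is open by (ii). On this set, pseudomonotonicity gives $\langle f^j(x'),z-x'\rangle\prec0$ for $j\in J$. So the transfer property holds. Apply Theorem 3.1 with $D=K$, and then Lemma 2.1. □

In the following examples the criteria are scalar and $A(x)=K=D$. Unless stated otherwise, $m=1$. The first example shows that the weights cannot be prescribed, and that $\Gamma$ cannot always be chosen inside $K_p$.

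**EXAMPLE 3.1.** Let $K=\{x\in\mathbb R^2_+:\|x\|\le1\}$ and $S=\{x\in K:\|x\|=1\}$, and let $e_1,e_2$ be the unit coordinate vectors. For $s=1,2$ define

$$\mu_s(e_s)=1,\qquad \mu_s(x)=\frac{1-\|x\|^2}{2(1-x_s)}=1-\frac{\|x-e_s\|^2}{2(1-x_s)}\quad(x\ne e_s).$$

Then $0\le\mu_s<1$ off $e_s$, and $\mu_s$ vanishes exactly on $S\setminus\{e_s\}$. The second expression shows that $\mu_s$ is continuous on every segment in $K$. Let

$$f^1(x)=-(x_1+\mu_2(x))e_1,\qquad f^2(x)=-(x_2+\mu_1(x))e_2.$$

Each criterion is hemicontinuous. Each is a positive function times a constant vector, and hence pseudomonotone.

For $\xi^1,\xi^2>0$, the vector $w=-\xi^1f^1(x)-\xi^2f^2(x)$ has positive coordinates. So (2) holds at $x$ if and only if $x=w/\|w\|$. This forces $x\in S\setminus\{e_1,e_2\}$, where $w=(\xi^1x_1,\xi^2x_2)$. Thus the weighted problem is solvable only for $\xi^1=\xi^2$. By rescaling $f^1$, any positive ratio can be made the only admissible one.

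Here $K_p=S\setminus\{e_1,e_2\}$ and $K_s^j=\{e_j\}$, so $\Gamma=S$. No positive combination of $f^1$ and $f^2$ is pseudomonotone, since its solution set would then be nonempty and convex.

The second example shows that the assumptions of [1] on the combined operator do not by themselves give an efficient solution. It also shows that quasimonotonicity cannot replace pseudomonotonicity, even for one of two criteria.

**EXAMPLE 3.2.** On the same set let

$$f^1=-(1-\mu_1)e_1,\qquad f^2=-\mu_1e_2.$$

Both maps are hemicontinuous. The first is pseudomonotone, because $y_1>x_1$ implies $x\ne e_1$. The second is quasimonotone, that is, $\langle f^2(x),y-x\rangle>0$ implies $\langle f^2(y),y-x\rangle\ge0$. The pair $(f^1,f^2)$ is relatively pseudomonotone for the cone $\mathbb R^2_+$, because $y_1>x_1$ and $y_2>x_2$ imply $0<\mu_1(x)<1$.

There is no efficient solution. Indeed, (1) holds at $x$ with $y=x+\varepsilon(1,1)$ for small $\varepsilon>0$ if $x\notin S$, with $y=e_2$ if $x=e_1$, and with $y=e_1$ if $x\in S\setminus\{e_1\}$.

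For several criteria, radial maximality cannot be replaced by Definition 2.1(ii).

**EXAMPLE 3.3.** Let $m=2$ and $K_1=K_2=[0,1]$. Put $h(0)=0$ and $h(s)=2$ for $s>0$, and consider the monotone maps

$$f^1(x)=(-1,h(x_2)),\qquad f^2(x)=(h(x_1),-1).$$

Suppose that $\langle f^1(x),y-x\rangle<0$. If $x_2>0$, then $f^1$ is constant near $x$. If $x_2=0$, then $y_1>x_1$, and $z=(y_1,ty_2)$ satisfies $\langle f^1(z),z-x\rangle<0$ for small $t>0$. So $f^1$ is relatively maximal pseudomonotone, and by symmetry so is $f^2$.

Yet (1) holds at every $x$. Take $y=x-\varepsilon(1,1)$ if $x_1x_2>0$, and $y=x+e_s$ if $x_s=0$.

Finally, condition (iii) of Theorem 3.1 cannot be omitted.

**EXAMPLE 3.4.** Let $N$ be infinite, and let $K$ be the closed ball of radius $2$ in $\ell^2(N)$, with the weak topology. The criteria $f^j(x)=x-e_j$ are affine and strongly monotone. A multiplier at $x$ with $\sum_j\xi^j=1$ forces $x=\sum_j\xi^je_j$. All nonzero multipliers at $x$ therefore have the same finite support, and $K_p=\emptyset$.

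If $N$ is uncountable, there is not even an efficient solution. For $\|x\|=2$, (1) holds with $y=0$. For $\|x\|<2$, it holds with $y=x+\varepsilon e_l$, where $x_l=0$.

## 4. Existence of Proper Solutions of (GVQVIP) and (SGVQVIP)

Let $N$ be finite, let $F_i^j:K\to2^{L(X_i,Y^j)}$ have nonempty values, and put $F^j(x)=\prod_iF_i^j(x)$. We call $\bar x\in\mathcal F$ a *proper solution* of the generalized problem (GVQVIP) if there are $u^j\in F^j(\bar x)$ and $\xi^j\in(C^j)^*\setminus\{0\}$, $j\in N$, with

$$\sum_{j\in N}\xi^j\langle u^j,y-\bar x\rangle\ge0,\qquad\forall y\in A(\bar x). \tag{7}$$

As in Lemma 2.1, this is equivalent to the corresponding system (SGVQVIP) of one inequality for each block.

If the maps $F^j$ have selections satisfying the assumptions of Theorem 3.1, then proper solutions exist. This is the selection technique of [18] used in [1]. However, even the subdifferential of $|x_1|+x_2$ on $\mathbb R^2$ has no radially maximal pseudomonotone selection. For scalar criteria, Theorem 2.1 allows us to do without selections.

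**DEFINITION 4.1** ([1]). A scalar multivalued criterion $F$ is called

(i) *relatively pseudomonotone* if, for all $x,y\in K$, $u\in F(x)$ and $v\in F(y)$, $\langle v,y-x\rangle<0$ implies $\langle u,y-x\rangle<0$;

(ii) *u-hemicontinuous* if, for all $x,y\in K$, the multivalued map $t\mapsto\langle F(x+t(y-x)),y-x\rangle$ on $[0,1]$ is upper semicontinuous at $0$.

We use Kneser's minimax theorem [13]. If $U$ is compact and convex, $Z$ is convex, and $\varphi:U\times Z\to\mathbb R$ is affine in each variable and upper semicontinuous in the first, then $\max_U\inf_Z\varphi=\inf_Z\max_U\varphi$.

**THEOREM 4.1.** *Let $F^j$, $j\in N$, be finitely many scalar criteria. Assume that*

(i) *each $F^j$ is relatively pseudomonotone and u-hemicontinuous, with nonempty weak\* compact convex values;*

(ii) *there are a compact set $D$, closed in $K$, and $\tilde y\in D$ such that $\tilde y\in A(x)$ for all $x\in K\setminus D$, and $\langle u,\tilde y-x\rangle<0$ for all $x\in\mathcal F\setminus D$, $j\in N$ and $u\in F^j(x)$.*

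*Then there is a nonempty compact connected set $\Gamma\subseteq D\cap\mathcal F$ in which the proper solutions of (GVQVIP), and hence of (SGVQVIP), are dense. For each $j$, the set $\Gamma$ contains a solution of (GVQVIP) for the single criterion $F^j$.*

*Proof.* Put

$$Q_j(x)=\{y\in K:\langle u,y-x\rangle<0\text{ for all }u\in F^j(x)\}.$$

This set is convex and does not contain $x$. Let $x\in\mathcal F$ and $y\in M_J(x)$. By u-hemicontinuity, for $z=x+t(y-x)$ with small $t>0$ there are $w^j\in F^j(z)$ with $\langle w^j,z-x\rangle<0$ for all $j\in J$. These inequalities persist when $x$ is replaced by a nearby point $x'$. Relative pseudomonotonicity then gives $z\in Q_j(x')$. So Theorem 2.1 applies and yields a set $\Gamma$.

Suppose that $x\in\mathcal F$ and $M_{J'}(x)=\emptyset$. The convex hull $U$ of $\bigcup_{l\in J'}F^l(x)$ is weak* compact, and $\max_{u\in U}\langle u,y-x\rangle\ge0$ for all $y\in A(x)$. By Kneser's theorem there are $u^l\in F^l(x)$ and $\xi^l\ge0$ with $\sum_{l\in J'}\xi^l=1$ such that

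$$\sum_{l\in J'}\xi^l\langle u^l,y-x\rangle\ge0,\qquad\forall y\in A(x). \tag{8}$$

With $J'=\{j\}$, conclusion (a) of Theorem 2.1 gives the last assertion.

Now let $x$ satisfy (5), and take $J'=J\cup\{j\}$. Testing (8) at a point of $M_J(x)$ shows that $\xi^j>0$. Add the inequalities (8) obtained for all $j\in N$. Since each $F^l(x)$ is convex, the sum has the form (7) with all weights positive. Conclusion (b) of Theorem 2.1 completes the proof. □

**REMARK 4.1.** Example 3.4 rules out efficient solutions only for uncountable $N$. We do not know whether countably many hemicontinuous pseudomonotone criteria on an infinite-dimensional compact convex set always have an efficient solution.
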